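# Min-Cut Values in Bounded Tree-width Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

A short proof is given of the following theorem of Arikati, Chaudhuri, and Zaroliagis. In a directed $n$-vertex network of constant tree-width, the value of any $s$-$t$ min-cut can be reported in $O(k)$ time after $O(nI_k(n))$ preprocessing, or in $O(\alpha(n))$ time after $O(n)$ preprocessing. Here $I_1, I_2,\ldots$ is the hierarchy $\log,\log^*,\ldots$, and $\alpha$ is the inverse Ackermann function. One bottom-up pass over a tree decomposition expresses every min-cut value through three $(\min,+)$ matrix products along upward paths. The data structure for these products is also proved, so the only outside result needed is the algorithm that finds the decomposition. The same authors' bounds for min-cut values in sparse and planar networks are then rederived, using Frederickson's hammock decomposition and standard max-flow algorithms.

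## 1. INTRODUCTION

Minimum cuts measure how much a network can carry from one place to another. A network is a directed graph whose edges have nonnegative real capacities. For distinct vertices $s$ and $t$, the min-cut value $\lambda(s,t)$ is the least total capacity of the edges leaving a vertex set that contains $s$ but not $t$. It equals the value of a maximum $s$-$t$ flow. The all-pairs min-cut (APMC) problem asks for all of these values. In undirected networks $n-1$ max-flow computations suffice, by a method of Gomory and Hu [14] that does not extend to directed networks.

Arikati, Chaudhuri, and Zaroliagis [3] solved the directed problem in $O(n^2)$ time for networks of constant tree-width. Their main theorem is a tradeoff for such networks. For every $k\ge1$, preprocessing time $O(nI_k(n))$ gives query time $O(k)$ for $\lambda(s,t)$, and preprocessing time $O(n)$ gives query time $O(\alpha(n))$. (These functions are defined in Section 2.3.)

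Their proof rests on the mimicking networks of Hagerup et al. [16], which are networks of doubly exponential size that reproduce the flows among a few terminals. It develops rules for gluing such networks, makes the tree decomposition binary, and traverses it in both directions. It then defines a product on triples of mimicking networks and quotes the tree product theorem of Chazelle [12] and of Alon and Schieber [2]. For width $w$ the constants are $2^{2^{O(w)}}$, and the theorem has been applied in this form, for example in [1]. Hagerup [15] later gave a general framework for queries on graphs of bounded tree-width, using monadic second-order logic and tree products.

We prove the full tradeoff (Theorem 3.1) without flows, mimicking networks, binary decompositions, or logic. Write the capacity of a cut as a sum of small tables, one for each bag. In one bottom-up pass, move from each table to its parent the cost that the parent's choice makes unavoidable. After this pass, a subtree that is not involved in a query contributes zero, so it can be ignored and needs no summary. What remains is three upward paths, and minimizing along a path is matrix multiplication. Once a decomposition of width $w$ is given, the constants are $2^{O(w)}$.

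We also prove the tree product bound that we need (Section 2.3). Theorem 3.1 therefore depends only on Bodlaender's algorithm [7] for finding a decomposition.

The paper [3] also treats sparse networks, i.e., those with $O(n)$ edges, in terms of the number $\gamma$ of outerplanar pieces in Frederickson's decomposition [13]. It finds one min-cut value in time $O(n+\gamma^2\log\gamma)$ and all of them in time $O(n^2+\gamma^4\log\gamma)$. For planar networks the times are $O(n+\gamma\log\gamma)$ and $O(n^2+\gamma^3\log\gamma)$. Sections 4 and 5, which are not needed for the main theorem, rederive these four bounds. There a single walk around the outer face replaces the separate treatment of biconnected and general outerplanar networks in [3]. The further results of [3], on listing cut edges and on flow inequalities, are not considered.

The tools are borrowed, and the contribution is the short route through them. Taking products along a tree decomposition is the plan of [3, 11]. The bottom-up pass is variable elimination [6], in a $(\min,+)$ version of the form used by Lauritzen and Spiegelhalter [19]. Ignoring subtrees afterward corresponds to Shachter's removal of barren nodes [20], and precomputed shortcuts in junction trees appear in [17]. The recursion in Section 2.3 is that of [2], with tree separators replaced by the familiar device of choosing a sparse residue class of levels (as in [4]). Thorup [22] gave an earlier simplification of tree shortcutting.

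## 2. PRELIMINARIES

### 2.1. *Cuts*

Let $G=(V,E)$ be a network with $n\ge2$ vertices. Parallel edges are always merged by adding their capacities. A *cut* is any set $S\subseteq V$, and its *capacity* $c(S)=c_G(S)$ is the total capacity of the edges from $S$ to $V-S$. Thus

$$\lambda(s,t)=\min\{c(S): s\in S,\ t\notin S\}.$$

Tree-width, planarity, connectivity, and minors refer to the underlying undirected graph. We work on a random access machine that adds, subtracts, and compares real numbers in constant time. We write $\log x$ for $\max\{1,\log_2x\}$.

### 2.2. *Tree-width*

A *tree decomposition* of $G$ is a tree $T$ with a *bag* $X_i\subseteq V$ at each node $i$, subject to two conditions:

- the two ends of each edge lie together in some bag;
- the nodes whose bags contain a given vertex form a nonempty subtree.

Its *width* is $\max_i|X_i|-1$, and the least possible width is the *tree-width* of $G$. We speak of nodes and arcs in trees, and of vertices and edges in networks.

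PROPOSITION 2.1 (Bodlaender [7]). *For fixed $w$, a tree decomposition of width at most $w$ of an $n$-vertex graph of tree-width at most $w$ can be found in $O(n)$ time.*

Root $T$ at a node $r$ with a nonempty bag, and let $\operatorname{top}(v)$ be the highest node whose bag contains $v$. Merge each node into its parent if the parent's bag contains its own. Every node is then the top of some vertex, so $T$ has at most $n$ nodes.

### 2.3. *Tree Products*

Let $I_0(h)=\lceil h/2\rceil$. For $k\ge1$, let $I_k(h)$ be the least $j\ge1$ such that $j$ applications of $I_{k-1}$ take $h$ to $1$. This is well defined since, by induction, $I_k(h)<h$ for $h\ge2$. In particular $I_1(n)=\lceil\log n\rceil$ and $I_2(n)=\log^*n$. Let $\alpha(n)$ be the least $k$ with $I_k(n)\le k$.

Consider a rooted forest whose arcs are labeled from a semigroup with constant-time multiplication. We adjoin an identity if there is none. A *climb* of length $d$ starts at a given node of depth at least $d$. It asks for the ancestor $d$ arcs higher and for the product of the labels on the way, in order.

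LEMMA 2.1. *Let $F$ be a labeled forest with $N$ nodes, and let $\ell\ge1$ be an integer. In $O(N)$ time one can build a labeled forest $F_\ell$ with at most $N/\ell$ nodes, such that any climb of length $d\ge\ell$ in $F$ reduces in constant time to one climb of length at most $d$ in $F_\ell$.*

*Proof.* We may assume $\ell\le N$, as otherwise there are no such climbs. Divide the nodes into $\ell$ classes by depth modulo $\ell$, and mark a smallest class. The marked nodes are the nodes of $F_\ell$. Each is joined to its ancestor $\ell$ arcs higher, if there is one, by an arc labeled with the product in between.

Store all climbs of length at most $\ell$ that start at marked nodes. This takes $O(\ell\cdot N/\ell)$ time and supplies the labels of $F_\ell$. Working top-down, also store for each node the climb to its nearest marked ancestor, if any, counting the node itself.

A climb of length $d\ge\ell$ consists of a stored climb to the first marked node, a climb in $F_\ell$, and a stored climb of length less than $\ell$. The last two lengths are found by one division. ∎

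THEOREM 2.1 (cf. [2, 12]). *In a labeled forest with at most $2n$ nodes, climbs can be answered* (i) *in $O(k)$ time after $O(nI_k(n))$ preprocessing, for any $k\ge1$, and* (ii) *in $O(\alpha(n))$ time after $O(n)$ preprocessing. The implied constants do not depend on $k$.*

*Proof.* We show by induction on $k\ge0$ that, for a suitable constant $C$ and all $h\ge1$, a forest with $N$ nodes can be preprocessed in time $CNI_k(h)$ so that climbs of length at most $2h$ take $O(k+1)$ time. For $k=0$, store all $O(Nh)$ answers.

For $k\ge1$, put $h_0=h$ and $h_j=I_{k-1}(h_{j-1})$ for $1\le j\le I_k(h)$. The last term is $1$. Climbs of length at most $2$ are walked arc by arc. Stage $j$ serves the lengths $d$ with $2h_j<d\le2h_{j-1}$, and an array indexed by $d<N$ gives the stage.

In stage $j$, apply Lemma 2.1 with $\ell=2h_j$, and preprocess $F_\ell$ with parameters $k-1$ and $h_{j-1}$. The latter costs at most

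$$C\cdot\frac{N}{2h_j}\cdot I_{k-1}(h_{j-1})=\frac{CN}{2}.$$

The other work is $O(N)$, so for large $C$ each of the $I_k(h)$ stages costs at most $CN$. A query takes constant time plus one query with parameter $k-1$. This completes the induction.

Taking $h=n$ gives (i). For (ii), put $\ell=k=\alpha(n)$, apply Lemma 2.1, and preprocess only $F_\ell$, in time $O((n/k)I_k(n))=O(n)$. Climbs shorter than $\ell$ are walked. When $k>\alpha(n)$, this structure also serves for (i).

It remains to supply the values $I_j(x)$. For $j\ge1$ we have $I_j(1)=I_j(2)=1$, and $I_j(x)=1+I_j(I_{j-1}(x))\le I_{j-1}(x)$ for $x\ge3$. Apart from $I_0$, we therefore need them only for $j\le\alpha(n)\le\lceil\log n\rceil$, with $x=n$ or $x\le\lceil\log n\rceil$. The recurrence tabulates these in $O(\log^2n)$ time. ∎

The same bounds hold for lowest common ancestors in a tree with at most $n$ nodes, by the usual reduction (see [5]). View the depth-first tour of the tree as a rooted path, label each step with its shallower end, and let a product return its first shallowest factor. The product between visits to two distinct nodes is their lowest common ancestor.

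## 3. BOUNDED TREE-WIDTH NETWORKS

In this section we prove the main theorem. We write the cut function as a sum of tables, adjust the tables so that irrelevant subtrees cost nothing, and read off a formula for $\lambda(s,t)$.

Fix a rooted tree decomposition $T$ of constant width, as in Section 2.2. A *state* of node $i$ is a subset of $X_i$. States $A$ and $B$ of adjacent nodes $i$ and $j$ *agree* if $A\cap X_j=B\cap X_i$. An *assignment* on a subtree $U$ gives each node $i\in U$ a state $A_i$ so that adjacent states agree. Since the bags containing any one vertex form a subtree, the map $S\mapsto(S\cap X_i)_i$ is a bijection from cuts to assignments on $T$.

Charge each edge $(u,v)$ to one node whose bag contains both ends. The deeper of $\operatorname{top}(u)$ and $\operatorname{top}(v)$ will do, since it lies on the path from any common bag up to the other top. Define the *table* $g_i$ by letting $g_i(A)$ be the total capacity of the edges charged to $i$ that leave $A$. All tables can be filled in $O(n)$ time.

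The *cost* of an assignment on $U$ is $\sum_{i\in U}g_i(A_i)$. For $U=T$ this is the capacity of the corresponding cut.

LEMMA 3.1. *In $O(n)$ time the tables can be changed so that*

(a) *every assignment on $T$ keeps its cost;*

(b) *every assignment on a subtree containing $r$ has the same cost as its cheapest extension to $T$.*

*Proof.* Process the nodes $j\ne r$, children before parents. Let $p$ be the parent of $j$. For each $Y\subseteq X_j\cap X_p$ compute

$$m(Y)=\min\{g_j(A):A\subseteq X_j,\ A\cap X_p=Y\}.$$

Subtract $m(A\cap X_p)$ from each $g_j(A)$, and add $m(B\cap X_j)$ to each $g_p(B)$. The two changes cancel when $A$ and $B$ agree, which gives (a).

Now $g_j\ge0$, and every state of $p$ agrees with some state $A$ of $j$ with $g_j(A)=0$. The table $g_j$ is not changed again. Hence extending an assignment to further nonroot nodes never lowers its cost, and choosing states of cost zero from the top down extends it for free. This gives (b). ∎

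From now on $g$ denotes the new tables. Label the arc from $j$ to its parent $p$ with the following matrix, whose rows are the states of $j$ and whose columns are the states of $p$:

$$M_j(A,B)=\begin{cases}g_j(A)&\text{if $A$ and $B$ agree,}\\ \infty&\text{otherwise.}\end{cases}$$

Multiply matrices by the associative rule $(MM')(A,Z)=\min_B\{M(A,B)+M'(B,Z)\}$. Padded with $\infty$ to a common square size, they lie in a semigroup with constant-time multiplication.

For an ancestor $a$ of $i$, let $D_{ia}$ be the product of the labels from $i$ up to $a$. In particular $D_{aa}$ has $0$ on the diagonal and $\infty$ elsewhere. Expanding the product shows that $D_{ia}(A,Z)$ is the least cost of an assignment on this path with states $A$ at $i$ and $Z$ at $a$, not counting the term $g_a(Z)$.

LEMMA 3.2. *Let $s\in X_i$ and $t\in X_j$ be distinct vertices, and let $a$ be the lowest common ancestor of $i$ and $j$. Then*

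$$\lambda(s,t)=\min\bigl\{D_{ia}(A,Z)+D_{ja}(B,Z)+D_{ar}(Z,Y)+g_r(Y)\bigr\},\tag{1}$$

*where $A,B,Z,Y$ range over the states of $i,j,a,r$, respectively, with $s\in A$ and $t\notin B$.*

*Proof.* By Lemma 3.1(a), $\lambda(s,t)$ is the least cost of an assignment on $T$ with $s\in A_i$ and $t\notin A_j$. By Lemma 3.1(b), we may replace $T$ by the union $U$ of the paths from $i$ to $a$, from $j$ to $a$, and from $a$ to $r$.

These paths, some of which may be single nodes, meet only at $a$. An assignment on $U$ is therefore a choice of assignments on the three paths with a common state $Z$ at $a$. The paths with their upper ends removed, together with $\{r\}$, partition $U$. Minimizing along each path gives (1). ∎

The main theorem now follows.

THEOREM 3.1. *Let $G$ be a directed network with $n$ vertices and constant tree-width. For any integer $k\ge1$, preprocessing time $O(nI_k(n))$ suffices to report $\lambda(s,t)$, for any distinct $s$ and $t$, in time $O(k)$. Preprocessing time $O(n)$ suffices to report it in time $O(\alpha(n))$.*

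*Proof.* Compute $T$, the tables of Lemma 3.1, and the matrices $M_j$, all in $O(n)$ time. Preprocess $T$ for climbs and lowest common ancestors by Theorem 2.1. Given $s$ and $t$, take $i=\operatorname{top}(s)$ and $j=\operatorname{top}(t)$, and find $a$. Three climbs, whose lengths are differences of depths, give $D_{ia}$, $D_{ja}$, and $D_{ar}$. Then (1) is a minimum of a constant number of terms. ∎

Taking $k=1$ and querying every pair gives the following.

COROLLARY 3.1. *The APMC problem takes $O(n^2)$ time on networks of constant tree-width.*

*Remark* 3.1. The argument used nothing about the initial entries of the tables. Theorem 3.1 therefore holds with $c$ replaced by any function $f(S)=\sum_i g_i(S\cap X_i)$ given by real tables on $T$. For width $w$, a table has at most $2^{w+1}$ entries and a matrix product takes $O(8^w)$ time. So, once $T$ is given, all the constants are $2^{O(w)}$.

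## 4. MIMICKING NETWORKS OF OUTERPLANAR NETWORKS

For Section 5 we need to shrink outerplanar subnetworks without harming the planarity of the network around them. Let $H$ be a network with a set $Q$ of *terminals*. For $R\subseteq Q$ put

$$b_H(R)=\min\{c_H(S):S\cap Q=R\}.$$

A *mimicking network* for $H$ is a network with the same terminals and the same function $b$.

The construction below chooses cuts with few components and contracts the edges that cross none of them. It follows [3, 16, 18], and what differs from those papers is the count of the remaining vertices. Smaller outerplanar mimicking networks are known [10], but any bound depending only on $|Q|$ is enough here.

THEOREM 4.1. *An outerplanar network $H$ with $n$ vertices and $q$ terminals has a mimicking network that is a minor of $H$ and has at most $q^22^q$ vertices. It can be found in $O(2^qn)$ time.*

*Proof.* Discard the components without terminals and treat the others separately. We may thus assume that $H$ is connected and $q\ge1$.

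For each $R\subseteq Q$, find a cut $S_R$ attaining $b_H(R)$. Outerplanar graphs have tree-width at most $2$, so this takes $O(n)$ time. Indeed, add a penalty exceeding the total capacity to each state that puts a terminal on the wrong side, apply Lemma 3.1, and extend a cheapest root state for free.

Call the components of $H[S_R]$ and of $H-S_R$ *pieces*. Moving a piece without terminals to the other side creates no new crossing edge, so the cut stays optimal. Do this first for all such pieces of $H[S_R]$, and then for all such pieces of the new complement. Since $H$ is connected, each piece moved in the second round joins one that has a terminal. Every piece now has a terminal, so there are at most $q$ pieces.

Contract every edge that crosses no $S_R$ in either direction. Terminals stay distinct, because $S_{\{v\}}$ separates $v$ from the others. The cuts of the contracted network correspond to cuts of $H$ of equal capacity, and they include every $S_R$. Hence $b$ is preserved. The total time is $O(2^qn)$.

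To count vertices, let $W$ be the closed walk around the outer face. It visits every vertex, possibly more than once. Fix $R$ and distinct pieces $P$ and $P'$. We claim that $W$ steps from $P$ to $P'$ at most once.

Otherwise $W$ makes four visits to $P,P',P,P'$ in this cyclic order. Join a point $z$ of the outer face to these four corners of the face by curves inside it that are disjoint except at their ends. Together with a path in $P$ and a path in $P'$, they form two simple closed curves that meet only at $z$ and cross there. This is impossible in the plane.

Thus fewer than $q^2$ steps of $W$ cross any one $S_R$, and fewer than $q^22^q$ steps cross some $S_R$. These steps divide $W$ into at most $q^22^q$ stretches, and each stretch is contracted to a single vertex. ∎

## 5. SPARSE AND PLANAR NETWORKS

We use Frederickson's decomposition [13] in the same form as [3]. In $O(n)$ time it writes a sparse network $G$ as a union of $\gamma=O(n)$ edge-disjoint outerplanar subnetworks $H_1,\ldots,H_\gamma$, called *hammocks*. Each $H_i$ meets the others only within a set $Q_i$ of at most four of its vertices. With $n_i=|V(H_i)|$ we have $\sum_i n_i\le n+4\gamma=O(n)$.

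A maximum $s$-$t$ flow in a network with $O(\gamma)$ vertices and edges can be found in time $O(\Phi)$, where $\Phi=\gamma^2\log\gamma$ in general [21] and $\Phi=\gamma\log\gamma$ if the network is planar [8].

We also need to compute $b$ without leaving the class of planar networks. The next lemma uses the procedure of [3]. Its proof is a standard residual reachability argument (compare [9]).

LEMMA 5.1. *For a network $K$ with terminals $Q$ and a set $R\subseteq Q$, the value $b_K(R)$ can be found by at most $|Q|^2$ max-flow computations on the underlying graph of $K$.*

*Proof.* For each $s\in R$ in turn, go through all $t\in Q-R$, each time adding a maximum $s$-$t$ flow of the current residual network.

Call a vertex set $S$ *closed* if no edge of positive residual capacity leaves it. Adding an $s$-$t$ flow keeps $S$ closed unless $s\notin S$ and $t\in S$. Indeed, in the other cases the net flow out of $S$ is nonnegative and no flow can leave, so none enters.

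After the pair $(s,t)$, the set reachable from $s$ is closed and omits $t$, and it stays closed while $s$ is the source. Hence, when the turn of $s$ ends, the set $S_s$ reachable from $s$ avoids $Q-R$. It therefore stays closed to the end.

The union $S$ of the sets $S_s$ is closed and satisfies $S\cap Q=R$. So $c_K(S)$ equals the total flow sent. That flow is a lower bound on the capacity of every cut meeting $Q$ in $R$, and thus equals $b_K(R)$. ∎

THEOREM 5.1. *Let $G$ be a sparse network with $n$ vertices and $\gamma$ hammocks. One min-cut value can be found in time $O(n+\gamma^2\log\gamma)$, and all of them in time $O(n^2+\gamma^4\log\gamma)$. If $G$ is planar, the times are $O(n+\gamma\log\gamma)$ and $O(n^2+\gamma^3\log\gamma)$.*

*Proof.* Suppose the terminals of $H_i$ include $Q_i$. Once their sides of a cut are fixed, the other vertices of $H_i$ can be placed independently of the rest of $G$, and their best placement is priced by $b_{H_i}$. So $H_i$ may be replaced by its mimicking network whenever its nonterminal vertices are unconstrained. With the networks of Theorem 4.1 the result is a minor of $G$, and hence is planar if $G$ is.

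For one pair $s,t$, give $H_i$ the terminals $Q_i\cup(\{s,t\}\cap V(H_i))$ and replace every hammock. This takes $O(n)$ time and leaves a network of size $O(\gamma)$. One max-flow computation finishes, for a total of $O(n+\Phi)$.

For all pairs, first compute a mimicking network for each $H_i$ at $Q_i$. Then consider each $i\le j$, and put $H=H_i\cup H_j$ and $Q=Q_i\cup Q_j$. Let $K$ consist of the vertices $Q$ and the mimicking networks of all other hammocks. By Lemma 5.1, the at most $2^8$ values of $b_K$ take $O(\Phi)$ time. For $S\subseteq V(H)$, the least capacity of a cut of $G$ that meets $V(H)$ in $S$ is

$$f(S)=c_H(S)+b_K(S\cap Q).$$

The graph $H-Q$ is outerplanar. Adding $Q$ to every bag of a decomposition of it of width at most $2$ gives a decomposition of $H$ of width at most $10$, and the term $b_K$ can be added to the root table. By Remark 3.1 with $k=1$, all min-cut values between $H_i$ and $H_j$ take time $O((n_i+n_j)\log n+n_in_j)$.

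Summing over $i\le j$ gives $O(\gamma^2\Phi+\gamma n\log n+n^2)$. The middle term is absorbed by the others, since $\gamma n\log n=O(\gamma n^{4/3})$ and $\gamma n^{4/3}\le\max\{n^2,\gamma^3\}$. ∎

## 6. CLOSING REMARKS

The tradeoff of [3] uses only the fact that the cut function is a sum of terms, each determined by one bag. The proof above makes no use of submodularity or of flow duality, and its constants remain exponential in the width. It would be interesting to know whether those properties yield the same tradeoff, for a given decomposition, with constants polynomial in the width.
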